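\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rv}{\mathbf{v}}
\newcommand{\ru}{\mathbf{u}}
\newcommand{\rH}{\mathbf{H}}
\newcommand{\rY}{\mathbf{Y}}
\newcommand{\hc}{\hat{\mathbf{c}}}
\newcommand{\hp}{\hat{\mathbf{p}}}
\newcommand{\hq}{\hat{\mathbf{q}}}
\newcommand{\sph}{\mathbb{S}(x,\sigma)}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal consistency guarantees for Rashomon ensembles:\\
How many models and perturbations an audit needs}
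\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Marrinan and Sarwate audit an ensemble of $M$ equally accurate models with a consistency score: the ensemble margin minus the average change in prediction under $S$ shared perturbations. Under stability and Lipschitz assumptions, they bound the probability that the score falls $\eps$ below its population value. We determine the best exponent in this guarantee. If the models differ by at most $b$ at the test point and a perturbation moves a prediction by at most $L$, the exponent is $2\eps^2/\omega$, where
\[
\omega=\max\Big\{\frac{(b+L)^2}{M},\ \frac{b^2}{M}+\frac{L^2}{S}\Big\}.
\]
The bound holds for all $M$ and $S$. For $S<M$ its exponent is strictly larger than those of McDiarmid's inequality and of Hoeffding's inequality for two-sample U-statistics. As $\eps\to0$, no auditing rule has a better worst-case exponent, even if it chooses its perturbations adaptively. In particular, this exponent stops improving at exactly $S=ML/(L+2b)$. We also remove both assumptions. For arbitrary models and $S\ge M/2$, we find the worst-case failure probability at lattice thresholds to within a factor of $e$. The main new tool is a Pinsker inequality for products in which the two relative entropies have unequal weights.
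\end{abstract}

\section{Introduction}

Retraining a network with a new random seed usually leaves its accuracy unchanged but alters some of its predictions. This is an instance of the \emph{Rashomon effect} \citep{breiman}, and the resulting disagreement on individual inputs is called \emph{predictive multiplicity} \citep{marx}. Averaging several models reduces the disagreement, but a small ensemble is still random. A decision system built on one needs to know how often another draw of the ensemble would have led to another decision.

\subsection{Auditing and diversion with finite ensembles}

\citet{bms} study this question for a system that either accepts a prediction or diverts it to a human expert. They compare a \emph{retail} ensemble of $M$ sampled models with the \emph{warehouse} model, which averages over the whole Rashomon set. The warehouse gives an input a consistency score $c$. The retail ensemble computes an estimate $\hc$ from $S$ perturbations of radius $\sigma$, and diverts the input if $\hc<\beta-\eps$. Their main theorem assumes that the Rashomon set is $\epsilon_2$-stable and that its models are locally $\eta$-Lipschitz. It states that if $c\ge\beta$, then
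\begin{equation}\label{eq:bms}
\P(\hc<\beta-\eps)\le
2\exp\Big(-\frac{M\eps^2}{8\epsilon_2^2}\Big)
+2\exp\Big(-\frac{S\eps^2}{8\eta^2\sigma^2}\Big)
+2\exp\Big(-\frac{M\eps^2}{8\eta^2\sigma^2}\Big).
\end{equation}

Each audited input costs about $MS$ forward passes, so it matters how large $M$ and $S$ really have to be. The bound \eqref{eq:bms} does not settle this, and its authors point out that it is conservative. It also leaves open whether another rule could use the same evaluations better, and whether the two assumptions are needed.

\subsection{Our contributions}

\begin{itemize}
\item We replace \eqref{eq:bms} by a single exponential, under weaker hypotheses (Theorem~\ref{thm:main}). The exponent is $16/9$ to $16$ times the smallest exponent in \eqref{eq:bms}. The bound comes from a new inequality for two-sample U-statistics (Proposition~\ref{prop:crossed}).
\item We give a guarantee that holds without stability or smoothness and improves as $\beta$ approaches $\frac12$ (Theorem~\ref{thm:high}). For $\eps=\frac12-\beta$, the required ensemble size drops from order $\eps^{-2}$ to order $\eps^{-1}$. We give lower bounds of the same order for arbitrary models.
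\item We prove that the exponent in Theorem~\ref{thm:main} is optimal, including its constant, for every ratio $S/M$ (Theorem~\ref{thm:lower}). The lower bound holds under the original assumptions and applies to every auditing rule with the same budget.
\end{itemize}

\subsection{Related work}

\paragraph{Consistency under multiplicity.}
The score and the auditing framework are due to \citet{bms}, and \eqref{eq:bms} is the only earlier guarantee for this score that we know of. Their score builds on the single-model local stability measure of \citet{hamman}, whose analysis uses Hoeffding's inequality.

\paragraph{Ensembling.}
\citet{black} construct ensembles that abstain when their vote is inconclusive, and \citet{lopes} estimates the variability caused by finite ensemble size. These works have one source of Monte Carlo error. Here there are two, and they interact because every model sees the same perturbations.

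\paragraph{Two-sample U-statistics.}
Once the sign of the margin is fixed, $\hc$ is a two-sample U-statistic. \citet[Section~5]{hoeffding63} bounds such statistics with effective sample size $\min\{M,S\}$; see \citet{pitcan} for a survey and \citet{birnbaum} for variance bounds in the Mann--Whitney case. The inequality of \citet{mcdiarmid} also applies. These two inequalities are the closest to ours, and Section~\ref{sec:interpret} compares them with it. \citet{maurer} gives a Bernstein bound in terms of variance and interaction, and \citet{clemencon} treat two-sample rank processes. Recent work covers exchangeable tensors \citep{cheng} and finite populations \citep{ai}. To our knowledge, the optimal exponent given both the range of the kernel and its oscillation in one argument was not known.

\paragraph{Extremal distributions and Pinsker inequalities.}
Reducing an extremal problem to laws with few atoms goes back to \citet{hoeffding55}. We combine this idea with standard devices: the two-point mixtures used in Skorokhod embedding, comonotone coupling, exponential tilting and Gaussian linearization. Theorem~\ref{thm:high} uses a weighted form of Hoeffding's averaging over permutations, and its factor $e$ is due to \citet{bentkus}. The weighted Pinsker inequalities of \citet{bolley} put a weight inside the total variation distance. Our Lemma~\ref{lem:pinsker} instead weights the entropies of two factors.

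\section{Problem Setup}

\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and use boldface for random variables. The binary relative entropy is $\kl(p'\|p)=p'\log\frac{p'}{p}+(1-p')\log\frac{1-p'}{1-p}$. All functions are assumed measurable.

\subsection{Ensembles from the Rashomon set}

A model is a function $f:\mathbb{R}^d\to[0,1]$, where $d\ge2$. The Rashomon set $\mathcal{R}$ is a family of models with a sampling distribution $\tau$. How $\mathcal R$ was selected plays no role below. Fix a test point $x$, and let $\sph$ be the Euclidean sphere of radius $\sigma$ around it. The retail set $\rf_1,\dots,\rf_M$ is drawn i.i.d.\ from $\tau$. Independently, the perturbations $\rv_1,\dots,\rv_S$ are drawn i.i.d.\ uniformly from $\sph$.

\subsection{The consistency measure}

\begin{definition}[Consistency scores, \citealp{bms}]
The warehouse and retail scores at $x$ are
\begin{align*}
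c&=\Big|\E\rf_1(x)-\frac12\Big|-\E\big|\rf_1(x)-\rf_1(\rv_1)\big|,\\
\hc&=\Big|\frac1M\sum_{k=1}^M\rf_k(x)-\frac12\Big|
-\frac1{MS}\sum_{k=1}^M\sum_{j=1}^S\big|\rf_k(x)-\rf_k(\rv_j)\big|.
\end{align*}
The Rashomon set is $(\beta,\sigma)$-consistent at $x$ if $c\ge\beta$.
\end{definition}

The stability and Lipschitz hypotheses of \eqref{eq:bms} at the test point are
\begin{equation}\label{eq:orig}
|f(x)-\E\rf_1(x)|\le\epsilon_2,\qquad |f(x)-f(v)|\le\eta\sigma
\qquad\text{for all } f\in\mathcal R,\ v\in\sph.
\end{equation}

\section{Proposed consistency guarantees}

\subsection{Guaranteeing ensemble consistency}

\begin{assumption}[Range bounds]\label{ass:range}
The numbers $b,L>0$ satisfy $|f(x)-f'(x)|\le b$ and $|f(x)-f(v)|\le L$ for all $f,f'\in\mathcal R$ and $v\in\sph$. We write $K=b+L$.
\end{assumption}

Condition \eqref{eq:orig} implies Assumption~\ref{ass:range} with $b=2\epsilon_2$ and $L=\eta\sigma$. Every Rashomon set satisfies it with $b=L=1$.

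\begin{definition}[Saturation point and variance parameter]\label{def:omega}
Let
\[
S^*=\frac{ML}{L+2b},\qquad
\omega=\frac{b^2}{M}+\frac{L^2}{\min\{S,S^*\}}
=\max\Big\{\frac{K^2}{M},\ \frac{b^2}{M}+\frac{L^2}{S}\Big\}.
\]
\end{definition}

\begin{theorem}[Consistency guarantee]\label{thm:main}
Let Assumption~\ref{ass:range} hold, and for $0<\eps<K$ put
\[
\delta(\eps)=\Big(1-\frac{\eps^2}{K^2}\Big)^{-1/2}\exp\Big(-\frac{2\eps^2}{\omega}\Big).
\]
Then for all $M,S\ge1$,
\[
\P(\hc\le c-\eps)\le\delta(\eps)\qquad\text{and}\qquad\P(\hc\ge c+\eps)\le2\delta(\eps).
\]
In particular, $c\ge\beta$ implies $\P(\hc\ge\beta-\eps)\ge1-\delta(\eps)$. The prefactor in $\delta(\eps)$ can be dropped if $S\ge ML/K$. Both tail probabilities vanish for $\eps\ge K$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:mainproof}.\end{proof}

The score is at most $\frac12$. A warehouse score close to $\frac12$ therefore limits how much the models can vary, and the next theorem uses this.

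\begin{theorem}[Guarantee for highly consistent instances]\label{thm:high}
Let $\gamma=\frac12-\beta>0$, $\eps>0$ and $t=\gamma+\eps$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass:range} holds, $c\ge\beta$ and $t\le K/2$, then
\[
\P(\hc\le\beta-\eps)\le
\exp\Big(-\min\Big\{M,\frac{SK}{L}\Big\}\kl\Big(\frac tK\Big\|\frac\gamma K\Big)\Big).
\]
\item[(b)] Let $\Pi$ be the supremum of $\P(\hc\le\beta-\eps)$ over all $(\mathcal R,\tau)$ with $c\ge\beta$, with no other assumption. If $S\ge M/2$, $t\le1$ and $Mt/2$ is an integer, then
\[
\P\big(\Bin(M,\gamma/2)\ge Mt/2\big)\le\Pi\le e\,\P\big(\Bin(M,\gamma/2)\ge Mt/2\big).
\]
\item[(c)] Let $I=\min\{M,2S\}\kl(\frac t2\|\frac\gamma2)$. For fixed $\gamma<t<1$, as $M,S\to\infty$ at any relative rate,
\[
I\le-\log\Pi\le(1+o(1))\,\frac{2-t}{2-2t}\,I.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{sec:highproof}.\end{proof}

\subsection{Optimality among auditing rules}

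\begin{definition}[Auditing rule]
An $(M,S)$-auditing rule has black-box access to $\rf_1,\dots,\rf_M$. It evaluates them at $x$ and at $S$ points of $\sph$, which it may choose adaptively and at random. It then accepts or diverts. It \emph{errs} if it diverts when $c\ge\beta$ or accepts when $c\le\beta-2\eps$.
\end{definition}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Fix $\epsilon_2>0$, $L=\eta\sigma\in(0,\frac12]$ and $\beta$ with $-\frac L2<\beta<\frac12-\epsilon_2-\frac L2$. Put $b=2\epsilon_2$, and let $\mathcal C$ be the class of pairs $(\mathcal R,\tau)$ satisfying \eqref{eq:orig}. Along every sequence $(M,S,\eps)$ with $\eps\to0$ and $\eps^2/\omega\to\infty$,
\begin{align}
\sup_{\mathcal C:\ c\ge\beta}\P(\hc<\beta-\eps)&=\exp\big(-(2+o(1))\,\eps^2/\omega\big),\label{eq:lowscore}\\
\inf_{(M,S)\text{-rules}}\ \sup_{\mathcal C}\ \P(\text{the rule errs})&=\exp\big(-(2+o(1))\,\eps^2/\omega\big).\label{eq:lowrule}
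\end{align}
The rule that diverts exactly when $\hc<\beta-\eps$ attains the exponent in \eqref{eq:lowrule}.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:lowerproof}.\end{proof}

\subsection{Interpretation of the guarantees}\label{sec:interpret}

The two terms in the maximum defining $\omega$ describe two Rashomon sets. In the first, the less confident models are also the locally unstable ones, and all the noise comes from sampling models. In the second, all models are unstable in the same directions, and the two sources of noise are independent. Theorem~\ref{thm:main} shows that no other dependence between models and perturbations gives a worse exponent. The first case dominates once $S\ge S^*$. For example, if $\epsilon_2=\eta\sigma$, then $M/5$ perturbations give the same worst-case exponent as infinitely many.

To compare with \eqref{eq:bms}, take $b=2\epsilon_2$, $L=\eta\sigma$ and $\nu=\max\{\epsilon_2^2/M,L^2/M,L^2/S\}$. The smallest exponent in \eqref{eq:bms} is $\eps^2/(8\nu)$, and $\nu\le\omega\le9\nu$. Our exponent is therefore $16/9$ to $16$ times as large. Applying Theorem~\ref{thm:main} at $\sqrt3\,\eps/2$ bounds the failure probability by $2\exp(-\eps^2/(6\nu))$ for all $\eps<K$. So Theorem~\ref{thm:main} implies \eqref{eq:bms} for all parameter values.

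One can already improve on \eqref{eq:bms} by applying a classical inequality to the whole score, with the sign of the margin fixed. McDiarmid's inequality then has $K^2/M+L^2/S$ in place of $\omega$, which is always larger. Hoeffding's two-sample inequality has $K^2/\min\{M,S\}$, which is larger whenever $S<M$. Table~\ref{tab:compare} gives an example. For $S\ge M$, the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:high}(a) coincide with what Hoeffding's argument gives, and Theorem~\ref{thm:lower} shows that the exponent $2M\eps^2/K^2$ cannot be improved there.

\begin{table}[htb]
\centering
\caption{Bounds on $\P(\hc<\beta-\eps)$ for $M=30$, $S=15$, $\epsilon_2=0.05$, $\eta\sigma=0.2$ and $\eps=0.1$.}
\label{tab:compare}
\begin{tabular}{cccc}
\toprule
Equation \eqref{eq:bms} & Hoeffding (two-sample) & McDiarmid & Theorem~\ref{thm:main}\\
\midrule
$>1$ & $0.036$ & $0.029$ & $0.0014$\\
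\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:high} with $b=L=1$ needs no knowledge of $\epsilon_2$ or $\eta$. Since $\kl(\frac t2\|\frac\gamma2)\ge\eps^2/(4t)$, failure probability at most $\alpha$ is guaranteed once $\min\{M,2S\}\ge4t\eps^{-2}\log(1/\alpha)$. For $\eps=\gamma$ this is $8\eps^{-1}\log(1/\alpha)$, whereas \eqref{eq:bms} with fixed $\epsilon_2$ and $\eta\sigma$ requires order $\eps^{-2}\log(1/\alpha)$. As an example, let $M=30$, $S=15$ and $c\ge0.45$. By part (b), the worst-case probability of a retail score at most $0.3$ lies between $0.038$ and $0.105$.

\section{Conclusion}

We have found the optimal exponent in the consistency guarantee of \citet{bms}, and shown that their threshold test attains the best exponent of any rule with the same budget. A guarantee also holds without their stability and Lipschitz assumptions.

Two questions remain open. First, Theorem~\ref{thm:lower} concerns small $\eps$ and $\beta$ in the stated interval, and Theorem~\ref{thm:high}(c) leaves a gap when $S<M/2$. That gap is a factor of at most $3/2$ for nonnegative thresholds. We do not know the exact exponent for every fixed $(\beta,\eps)$. Second, condition \eqref{eq:orig} compares each point of the sphere only with its center, and our lower bounds use this freedom. Models that are also Lipschitz along the sphere may need fewer perturbations in high dimension.

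\appendix
\section{Appendix}

\subsection{Notation Summary}

\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$M$, $S$ & numbers of models and perturbations\\
$c$, $\hc$ & warehouse and retail scores\\
$b$, $L$, $K$ & range bounds from Assumption~\ref{ass:range}, with $K=b+L$\\
$S^*$, $\omega$ & saturation point and variance parameter from Definition~\ref{def:omega}\\
$\hp$, $\hq$ & independent variables with $M\hp\sim\Bin(M,p)$ and $S\hq\sim\Bin(S,q)$\\
$\rH$ & crossed average from Definition~\ref{def:crossed}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Measure concentration tools}

We use Pinsker's inequality $\kl(p'\|p)\ge2(p'-p)^2$ and the Taylor formula
\begin{equation}\label{eq:taylor}
\kl(p'\|p)=\int_p^{p'}\frac{p'-s}{s(1-s)}\,ds.
\end{equation}
The centered cumulant generating function of a Bernoulli$(q)$ variable is
\begin{equation}\label{eq:psi}
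\psi_q(s)=\log(1-q+qe^s)-qs=\max_{q'\in[0,1]}\big\{s(q'-q)-\kl(q'\|q)\big\}.
\end{equation}
It satisfies $\psi_q''\le\frac14$, which gives Hoeffding's lemma $\psi_q(s)\le s^2/8$.

\begin{lemma}[\citealp{bentkus}, equations (3.2)--(3.5) and Lemma 4.2]\label{lem:bentkus}
Let $\mathbf Z$ be a sum of $M$ independent $[0,1]$-valued variables with $\E\mathbf Z=Mp$. For every integer $k$ with $Mp<k\le M$,
\[
\inf_{s<k}\frac{\E(\mathbf Z-s)_+}{k-s}\le e\,\P(\Bin(M,p)\ge k).
\]
\end{lemma}

\subsection{Probabilistic guarantees for crossed averages}

\begin{definition}[Crossed average]\label{def:crossed}
Let $\ru_1,\dots,\ru_M$ be i.i.d.\ with law $P$, and let $\rv_1,\dots,\rv_S$ be an independent i.i.d.\ sample from any law. Let the function $A$ take values in $[0,b]$ and the function $D$ in $[0,L]$. The crossed average is
\[
\rH=\frac1M\sum_{k=1}^MA(\ru_k)+\frac1{MS}\sum_{k=1}^M\sum_{j=1}^SD(\ru_k,\rv_j).
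\]
\end{definition}

Lemma~\ref{lem:reduce} reduces $\rH$ to a function of two binomial variables. Lemma~\ref{lem:tilt} turns its moment generating function into a variational problem, which Lemmas~\ref{lem:aux}--\ref{lem:var} bound.

\begin{lemma}\label{lem:reduce}
For $\lambda\ge0$ we have $\E e^{\lambda(\rH-\E\rH)}\le\sup\E e^{\lambda(\rH'-\E\rH')}$, where the supremum is over $p,q\in[0,1]$, $|\alpha|\le b$, and
\[
\rH'=\alpha\hp+L\hq\qquad\text{or}\qquad\rH'=\pm(\alpha\hp+L\hp\hq).
\]
\end{lemma}

\begin{proof}
We make three replacements, each of which preserves the mean.

\emph{Two models.} Let $g(u)=A(u)+\E D(u,\rv_1)-\E\rH$, so that $\int g\,dP=0$. Then $P$ is a mixture of laws with at most two atoms under which $g$ has mean zero. Indeed, on $\{g=0\}$ use point masses. If $\int g_+\,dP>0$, then for $g(u)<0<g(u')$ use the law
\[
\frac{g(u')\delta_u-g(u)\delta_{u'}}{g(u')-g(u)}
\quad\text{with mixing weight}\quad
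\frac{g(u')-g(u)}{\int g_+\,dP}\,P(du)P(du').
\]
Conditioning on the $\rv_j$ gives
\[
\E e^{\lambda\rH}=\E\bigg[\Big(\int\exp\Big(\frac\lambda MA(u)+\frac\lambda{MS}\sum_jD(u,\rv_j)\Big)P(du)\Big)^M\bigg].
\]
By Jensen's inequality for the $M$th power, it suffices to treat $P=(1-p)\delta_{u^0}+p\delta_{u^1}$. Let $\hp$ be the fraction of the $\ru_k$ equal to $u^1$.

\emph{Nested indicators.} Let $\mathbf d_i=D(u^i,\rv_1)/L\in[0,1]$ and $g_i=\E\mathbf d_i$, with the atoms labeled so that $g_0\le g_1$. Given $\hp$, the double sum contributes the factor $(\E e^{s_0\mathbf d_0+s_1\mathbf d_1})^S$, where $s_0=\lambda L(1-\hp)/S$ and $s_1=\lambda L\hp/S$ are nonnegative. By convexity and $\E\mathbf d_0\mathbf d_1\le g_0$,
\begin{equation}\label{eq:nested}
\E e^{s_0\mathbf d_0+s_1\mathbf d_1}\le\E\prod_{i=0}^1\big(1+\mathbf d_i(e^{s_i}-1)\big)
\le1+g_0(e^{s_0}-1)e^{s_1}+g_1(e^{s_1}-1).
\end{equation}
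Equality holds if $\rv_1$ is uniform on $[0,1]$ and $\mathbf d_i=\mathbf 1\{\rv_1\le g_i\}$, so we may assume this form.

\emph{Two kinds of perturbation.} The right side of \eqref{eq:nested} is positive and affine in $(g_0,g_1)$. Hence $\E e^{\lambda\rH}$ is convex on the triangle $0\le g_0\le g_1\le1$. On the segment where $(1-p)g_0+pg_1$ is constant, its maximum lies on the boundary of the triangle. Put $\alpha=A(u^1)-A(u^0)$. Up to an additive constant, $\rH$ then equals
\[
\begin{cases}
\alpha\hp+L\hq&\text{if }g_0=g_1=q,\\
\alpha\hp+L\hp\hq&\text{if }(g_0,g_1)=(0,q),\\
-\big(\alpha(1-\hp)+L(1-\hp)\hq\big)&\text{if }(g_0,g_1)=(1-q,1).
\end{cases}
\]
In the last case, replace $p$ by $1-p$.
\end{proof}

For $B(p,q)=\alpha p+Lpq$ and $\lambda\in\mathbb R$, define
\[
\Phi_S(p',q')=\lambda\big(B(p',q')-B(p,q)\big)-M\kl(p'\|p)-S\kl(q'\|q).
\]
This expression makes sense for every real $S>0$.

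\begin{lemma}\label{lem:tilt}
If $p,q\in(0,1)$ and $\lambda^2L^2<16MS$, then
\[
\E e^{\lambda(B(\hp,\hq)-B(p,q))}\le\Big(1-\frac{\lambda^2L^2}{16MS}\Big)^{-1/2}\exp\Big(\max_{[0,1]^2}\Phi_S\Big).
\]
\end{lemma}

\begin{proof}
A maximizer $(p',q')$ is interior, because $\kl$ has infinite slope in its first argument at $0$ and $1$. It therefore satisfies
\[
\lambda(\alpha+Lq')=M\log\frac{p'(1-p)}{p(1-p')},\qquad
\lambda Lp'=S\log\frac{q'(1-q)}{q(1-q')}.
\]
Let $\E'$ denote expectation when the success probabilities are $(p',q')$. The log-likelihood ratio of the original law to this one is
\[
-M\kl(p'\|p)-S\kl(q'\|q)-\lambda(\alpha+Lq')(\hp-p')-\lambda Lp'(\hq-q').
\]
When we expand $B$ around $(p',q')$ the linear terms cancel, so
\[
\E e^{\lambda(B(\hp,\hq)-B(p,q))}=e^{\Phi_S(p',q')}\,\E'e^{\lambda L(\hp-p')(\hq-q')}.
\]
Let $\mathbf z$ be an independent standard Gaussian. Applying Hoeffding's lemma to $\hp$ and then to $\hq$,
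\[
\E'e^{\lambda L(\hp-p')(\hq-q')}\le\E'e^{\lambda^2L^2(\hq-q')^2/(8M)}
=\E'e^{\mathbf z\lambda L(\hq-q')/(2\sqrt M)}\le\E e^{\mathbf z^2\lambda^2L^2/(32MS)}.
\]
The last expectation equals the stated prefactor.
\end{proof}

\begin{lemma}\label{lem:aux}
Let $\theta\in(0,1]$, $q\in(0,1)$, $y=1-\theta q$ and $W=\theta(2-\theta)q(1-q)\in(0,\frac14]$. Define $r\in(0,1]$ by $W^{-1/2}=r+1/r$. Then $1-y^2\ge W(1+r+r^2)$.
\end{lemma}

\begin{proof}
Let $a$ and $g$ be the arithmetic and geometric means of $\theta/(2-\theta)$ and $q/(1-q)$. Direct calculation gives
\[
\frac{1-y^2}{W}=\frac{2-\theta q}{(2-\theta)(1-q)}=1+2a,\qquad W^{-1/2}=\frac{1+2a+g^2}{2g}.
\]
Suppose that $a<a_0:=r(1+r)/2$, and note that $a_0\le1$. The last fraction decreases in $g$ on $(0,a]$, and $(1-a)^2/a$ strictly decreases on $(0,1]$. Therefore
\[
W^{-1/2}\ge2+\frac{(1-a)^2}{2a}>2+\frac{(1-a_0)^2}{2a_0}
=2+\frac{(1-r)^2}{r}\cdot\frac{(2+r)^2}{4(1+r)}\ge r+\frac1r.
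\]
This is a contradiction, so $2a\ge r+r^2$.
\end{proof}

The next lemma is the main step. For $\theta=1$ it is Pinsker's inequality applied to a product event. The weight $\theta/(2-\theta)$ is what produces the saturation point $S^*$.

\begin{lemma}[Pinsker's inequality with unequal weights]\label{lem:pinsker}
For $\theta\in(0,1]$ and $p,p',q,q'\in[0,1]$,
\[
2\big(p'(1-\theta q')-p(1-\theta q)\big)^2\le\kl(p'\|p)+\frac{\theta}{2-\theta}\kl(q'\|q).
\]
\end{lemma}

\begin{proof}
Write $y=1-\theta q$, $y'=1-\theta q'$ and $G=p'y'-py$. The left side minus the right side is upper semicontinuous on $[0,1]^4$, so it attains its maximum. Suppose that the maximum is positive, and fix a maximizer.

If $q\in\{0,1\}$, then $q'=q$ and $|G|\le|p'-p|$. If $p\in\{0,1\}$, then $p'=p$ and $|G|\le\theta|q'-q|$, while $\theta^2\le\theta/(2-\theta)$. Pinsker's inequality excludes both cases. So $p,q\in(0,1)$, and then $p',q'\in(0,1)$ by the infinite slope of $\kl$.

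Let $W$ and $r$ be as in Lemma~\ref{lem:aux}, and put $\mu=4G\ne0$. The derivatives in $p$, $q$ and $p'$ vanish, which gives
\begin{equation}\label{eq:stat}
p'-p=\mu yp(1-p),\qquad y'-y=\mu pW,\qquad\mu y'=\log\frac{p'(1-p)}{p(1-p')}.
\end{equation}
Define
\[
\xi=\mu yp,\qquad Z=yy'=y^2+\xi W,\qquad h=\frac1{2p}-Z.
\]
Substituting \eqref{eq:stat} into $\mu/4=G=y'(p'-p)+p(y'-y)$ gives $\frac14=Zp(1-p)+p^2W$. Equivalently,
\begin{equation}\label{eq:W}
W=Z(1-Z)+h^2.
\end{equation}
We derive incompatible bounds on $h$.

\emph{Upper bound.} If $Z\le\frac12$, then $h>\frac12-Z\ge0$, and \eqref{eq:W} gives $W>\frac14$, which is false. So $Z>\frac12$. The number $Z_0=1/(1+r^2)\ge\frac12$ satisfies $Z_0(1-Z_0)=W\ge Z(1-Z)$, and hence $Z\ge Z_0$. Since $1-Z_0=W(1+r^2)$, Lemma~\ref{lem:aux} gives $Z_0-y^2\ge rW$. Thus
\[
0\le Z-Z_0\le(\xi-r)W,
\]
and in particular $\xi\ge r>0$. We have $0\le Z+Z_0-1\le2Z-1\le Z^2$ and $\xi-r\le\xi^2/(4r)$. Also $W/r=r/(1+r^2)^2\le3\sqrt3/16<\frac13$. By \eqref{eq:W},
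\begin{equation}\label{eq:hup}
h^2=(Z-Z_0)(Z+Z_0-1)\le\frac{\xi^2W}{4r}Z^2\le\frac{\xi^2Z^2}{12}.
\end{equation}

\emph{Lower bound.} By \eqref{eq:stat}, the two likelihood ratios are
\[
\ell_0=\frac{1-p'}{1-p}=1-\xi,\qquad\ell_1=\frac{p'}{p}=1-\xi+\frac\xi p.
\]
In particular $\xi<1$. Their arithmetic and logarithmic means are
\[
\bar\ell=1-\xi+\frac\xi{2p},\qquad
\Lambda=\frac{\ell_1-\ell_0}{\log(\ell_1/\ell_0)}=\frac{y}{y'}=1-\frac{\xi W}{Z},
\]
where we used the last equation in \eqref{eq:stat}. By \eqref{eq:W},
\[
\bar\ell-\Lambda=\xi\Big(h+\frac{h^2}{Z}\Big)=\frac{\xi h}{2pZ}.
\]
Put $z=(\ell_1-\ell_0)/(2\bar\ell)\in(0,1)$. Then
\[
\frac{\bar\ell}{\Lambda}=\frac{\artanh z}{z}=\sum_{k\ge0}\frac{z^{2k}}{2k+1}
\ge\sum_{k\ge0}\frac{z^{2k}}{3^k}=\frac1{1-z^2/3}.
\]
So $\bar\ell-\Lambda\ge\bar\ell z^2/3=\xi^2/(12p^2\bar\ell)$, which means that $h\ge\xi Z/(6p\bar\ell)>0$. Since $h>0$, we have $2p<1/Z\le1+r^2$. Using $r\le\xi<1$,
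\[
2p\bar\ell=2p(1-\xi)+\xi\le1+r^2(1-\xi)\le1+r^2(1-r)\le\frac{31}{27}.
\]
Hence $h\ge\frac9{31}\xi Z$. This contradicts \eqref{eq:hup}, because $(\frac9{31})^2=\frac{81}{961}>\frac1{12}$.
\end{proof}

\begin{lemma}\label{lem:var}
For $\lambda\in\mathbb R$, $|\alpha|\le b$ and $p,q\in(0,1)$, we have $\Phi_S\le\lambda^2\omega/8$ on $[0,1]^2$.
\end{lemma}

\begin{proof}
Suppose first that $(p'-p)(p'q'-pq)<0$. The identity $p'(q'-q)=(p'q'-pq)-q(p'-p)$ shows that $|p'q'-pq|\le|q'-q|$. By Pinsker's inequality,
\[
\Phi_S(p',q')\le|\lambda|b|p'-p|-2M(p'-p)^2+|\lambda|L|q'-q|-2S(q'-q)^2
\le\frac{\lambda^2}8\Big(\frac{b^2}M+\frac{L^2}S\Big).
\]
Otherwise $|B(p',q')-B(p,q)|$ is largest when $\alpha=b$. Since $\lambda$ may have either sign, it remains to bound $\Phi_S$ for $\alpha=b$.

With $\theta=L/K$ we then have $B(p,q)=Kp(1-\theta(1-q))$ and $S^*=M\theta/(2-\theta)$. Lemma~\ref{lem:pinsker}, applied with $1-q$ and $1-q'$, gives
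\begin{equation}\label{eq:critical}
\Phi_{S^*}\le\max_{G\in\mathbb R}\{\lambda KG-2MG^2\}=\frac{\lambda^2K^2}{8M}.
\end{equation}
This settles the case $S\ge S^*$, because $\Phi_S$ is nonincreasing in $S$.

Now let $S<S^*$. Fix $p'$ and put $s=\lambda Lp'$. By \eqref{eq:psi},
\[
\max_{q'}\Phi_S(p',q')=\lambda(b+Lq)(p'-p)-M\kl(p'\|p)+S\psi_q(s/S),
\]
and the same formula holds for $S^*$. The function $\chi(z)=z^2/8-\psi_q(z)$ is convex with $\chi(0)=0$, so $S\chi(s/S)\ge S^*\chi(s/S^*)$. That is,
\[
S\psi_q(s/S)\le S^*\psi_q(s/S^*)+\frac{s^2}8\Big(\frac1S-\frac1{S^*}\Big).
\]
With \eqref{eq:critical} and $s^2\le\lambda^2L^2$, we conclude that
\[
\Phi_S\le\frac{\lambda^2}8\Big(\frac{K^2}M+\frac{L^2}S-\frac{L^2}{S^*}\Big)
=\frac{\lambda^2}8\Big(\frac{b^2}M+\frac{L^2}S\Big).\qedhere
\]
\end{proof}

\begin{proposition}[Concentration of crossed averages]\label{prop:crossed}
Every crossed average satisfies
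\[
\E e^{\lambda(\rH-\E\rH)}\le\Big(1-\frac{\lambda^2L^2}{16MS}\Big)^{-1/2}e^{\lambda^2\omega/8}
\qquad\text{for }0\le\lambda<\frac{4\sqrt{MS}}L.
\]
Consequently $\P(\rH-\E\rH\ge\eps)\le\delta(\eps)$ for $0<\eps<K$.
\end{proposition}

\begin{proof}
It suffices to treat the variables in Lemma~\ref{lem:reduce}. For $\alpha\hp+L\hq$, use Hoeffding's lemma and $b^2/M+L^2/S\le\omega$. For $\pm B(\hp,\hq)$, apply Lemmas~\ref{lem:tilt} and~\ref{lem:var} with $\pm\lambda$. Boundary values of $p$ and $q$ follow by continuity.

For the tail bound, apply Markov's inequality with $\lambda=4\eps/\omega$. Since $M\omega\ge K^2$ and $S\omega\ge L^2$,
\[
\frac{\lambda^2L^2}{16MS}=\frac{\eps^2L^2}{MS\omega^2}\le\frac{\eps^2}{K^2}<1.\qedhere
\]
\end{proof}

The last lemma adapts the averaging argument of \citet{hoeffding63}. We spend some models on $D$ and the others on $A$.

\begin{lemma}\label{lem:average}
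Let $N=\min\{M,SK/L\}$ and $m=\E\rH$. There are independent $\rY_1,\dots,\rY_M\in[0,K/N]$ with total mean $m$ such that $\E\varphi(\rH)\le\E\varphi(\sum_k\rY_k)$ for every convex $\varphi$. Moreover, for $0<\eps\le K-m$,
\begin{equation}\label{eq:klbound}
\P(\rH\ge m+\eps)\le\exp\Big(-N\kl\Big(\frac{m+\eps}K\Big\|\frac mK\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The intervals $I_k=[(k-1)K/N,\,kK/N]$, $k\in[M]$, cover $[0,K]$. Put $d_k=|I_k\cap[0,L]|/L$ and $a_k=|I_k\cap[L,K]|/b$. Then $\sum a_k=\sum d_k=1$, and $d_k=0$ for $k>S$ because $SK/N\ge L$. Define
\[
\rY_k=a_kA(\ru_k)+d_kD(\ru_k,\rv_k),
\]
omitting the second term when $k>S$. These variables are independent. They lie in $[0,w_k]$, where $w_k=ba_k+Ld_k\le K/N$ and $\sum w_k=K$. Averaging $\sum_k\rY_k$ over all permutations of each of the two samples gives $\rH$. Jensen's inequality yields the first claim.

For $w_k>0$ let $p_k=\E\rY_k/w_k$. The function $s\mapsto\log(1-p_k+p_ke^s)$ is convex and vanishes at $0$, so
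\[
\log\E e^{\lambda\rY_k}\le\log(1-p_k+p_ke^{\lambda w_k})\le\frac{Nw_k}K\log(1-p_k+p_ke^{\lambda K/N}).
\]
Summing over $k$ and using concavity of the logarithm gives $\log\E e^{\lambda\rH}\le N\log(1-\frac mK+\frac mKe^{\lambda K/N})$. Optimizing Markov's inequality over $\lambda\ge0$ gives \eqref{eq:klbound}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Replacing every $f$ by $1-f$ changes neither score, so assume $\E\rf_1(x)\ge\frac12$. Choose $\bar a\le1$ with $\bar a-f(x)\in[0,b]$ for all $f\in\mathcal R$, for example $\bar a=\sup_ff(x)$. Let $\rH$ be the crossed average with $\ru_k=\rf_k$, $A(f)=\bar a-f(x)$ and $D(f,v)=|f(x)-f(v)|$. Then
\begin{equation}\label{eq:link}
\hc\ge\bar a-\tfrac12-\rH,\qquad c=\bar a-\tfrac12-\E\rH.
\end{equation}
So $\hc\le c-\eps$ implies $\rH-\E\rH\ge\eps$, and Proposition~\ref{prop:crossed} gives the first bound.

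For the second bound, $\hc$ is the larger of the two variables
\[
\pm\Big(\frac1M\sum_k\rf_k(x)-\frac12\Big)-\frac1{MS}\sum_{k,j}D(\rf_k,\rv_j).
\]
Each has mean at most $c$. Each is, up to an additive constant, a crossed average with $L-D$ in place of $D$. Proposition~\ref{prop:crossed} and a union bound give $2\delta(\eps)$.

If $S\ge ML/K$, then $N=M$ and $\omega=K^2/M$. In that case \eqref{eq:klbound} and Pinsker's inequality give $\P(\rH-\E\rH\ge\eps)\le e^{-2\eps^2/\omega}$ for every crossed average. Finally, $\P(\rH-\E\rH\ge K)=0$ because $\rH\in[0,K]$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:high}}\label{sec:highproof}

\begin{proof}
(a) By \eqref{eq:link}, $m=\E\rH\le\gamma$, and $\hc\le\beta-\eps$ implies $\rH\ge m+\eps$. By \eqref{eq:taylor}, $\kl(\frac{m+\eps}K\|\frac mK)$ is nonincreasing in $m$ as long as $m+\eps\le K/2$. The claim now follows from \eqref{eq:klbound}.

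(b) Take $b=L=\bar a=1$, so that $K=2$ and $N=M$. By \eqref{eq:link}, $m\le\gamma$, and $\hc\le\beta-\eps$ implies $\rH\ge t$. Put $k=Mt/2$ and $\mathbf Z=\frac M2\sum_i\rY_i$, with $\rY_i$ from Lemma~\ref{lem:average}. For every $s<k$,
\[
\P(\rH\ge t)\le\frac{\E(M\rH/2-s)_+}{k-s}\le\frac{\E(\mathbf Z-s)_+}{k-s}.
\]
Lemma~\ref{lem:bentkus} with $p=m/2\le\gamma/2$ gives the upper bound.

For the lower bound, let $\tau$ put mass $1-\gamma/2$ on $f\equiv1$, and mass $\gamma/2$ on a model equal to $0$ at $x$ and to $1$ on the sphere. Then $c=\beta$ and $\hc=\max\{\frac12-2\hp,-\frac12\}$, with $p=\gamma/2$. So $\hp\ge t/2$ implies $\hc\le\frac12-t=\beta-\eps$.

(c) The first inequality is part (a) with $b=L=1$. If $M\le2S$, the example in (b) and Cram\'er's theorem for binomial tails give $-\log\Pi\le(1+o(1))I$.

If $M>2S$, take a single model that equals $0$ on a subset of the sphere of normalized measure $\gamma$, and $1$ elsewhere. Then $c=\beta$ and $\hc=\frac12-\hq$, with $q=\gamma$. So $-\log\Pi\le(1+o(1))S\kl(t\|\gamma)$. By \eqref{eq:taylor},
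\[
\kl(t\|\gamma)\le\frac{1-t/2}{1-t}\int_\gamma^t\frac{t-s}{s(1-s/2)}\,ds
=\frac{2-t}{2-2t}\cdot2\kl\Big(\frac t2\Big\|\frac\gamma2\Big).\qedhere
\]
\end{proof}

\subsection{Lower bounds for auditing rules}\label{sec:lowerproof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:main} gives both upper bounds, since the threshold rule can err only if $|\hc-c|\ge\eps$. For the lower bounds, fix $b'\in(0,b)$, and define $\omega'$ as $\omega$ with $b'$ in place of $b$. Then $(b'/b)^2\omega\le\omega'\le\omega$. It suffices to prove the lower bounds with $\omega'$ and then let $b'\uparrow b$. Note that $M\to\infty$ along the sequence. Put $\eps'=\eps+\eps^2$.

\emph{The Rashomon sets.} Let $\tau$ put mass $1-p$ on $f^0$ and mass $p$ on $f^1$, where
\[
f^i(x)=\tfrac12+\beta-\eps+\tfrac12(b'+L)-ib'.
\]
For small $\eps$ and $p$ close to $\frac12$, the condition on $\beta$ ensures that both values lie in $[0,1]$ and that $\E\rf_1(x)-\frac12$ is bounded below by a positive constant. Also $|f^i(x)-\E\rf_1(x)|\le b'\max\{p,1-p\}\le\epsilon_2$. We now prescribe $|f^i(v)-f^i(x)|\in\{0,L\}$ on the sphere. This can be done within $[0,1]$ because $L\le\frac12$.
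\begin{itemize}
\item \emph{Case 1: $\omega'=(b'+L)^2/M$.} Let $|f^i(v)-f^i(x)|=iL$. Write $q=p$, and set $\zeta_1=\eps'/(b'+L)$ and $\zeta_2=0$.
\item \emph{Case 2: $\omega'=b'^2/M+L^2/S$.} Let $|f^i(v)-f^i(x)|=L\,\mathbf 1\{v\in U\}$, where $U\subset\sph$ has normalized measure $q$. Set $\zeta_1=\eps'b'/(M\omega')$ and $\zeta_2=\eps'L/(S\omega')$.
\end{itemize}
In both cases $(\mathcal R,\tau)\in\mathcal C$, $\zeta_1,\zeta_2\to0$, $M\zeta_1^2+S\zeta_2^2=\eps'^2/\omega'$, and
\begin{equation}\label{eq:cpq}
c=\beta-\eps-b'\big(p-\tfrac12\big)-L\big(q-\tfrac12\big).
\end{equation}

\emph{Change of measure.} The data consist of $M$ coins of bias $p$ and, in Case~2, $S$ further coins of bias $q$. Let $\P_0$ be the law under which all coins are fair. Let $\P_\pm$ be the law with $p=\frac12\mp\zeta_1$ and, in Case~2, $q=\frac12\mp\zeta_2$. By \eqref{eq:cpq}, $c=\beta+\eps^2$ under $\P_+$ and $c=\beta-2\eps-\eps^2$ under $\P_-$. Under $\P_0$, the variable $\log(d\P_0/d\P_\pm)$ has mean and variance
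\begin{align*}
J&=-\tfrac M2\log(1-4\zeta_1^2)-\tfrac S2\log(1-4\zeta_2^2)=(2+o(1))\,\eps^2/\omega'\to\infty,\\
V&=M\artanh^2(2\zeta_1)+S\artanh^2(2\zeta_2)=O(J).
\end{align*}
By Chebyshev's inequality, it exceeds $J+2\sqrt V$ with probability at most $\frac14$. So for every event $E$ determined by the coins and by independent auxiliary randomness,
\begin{equation}\label{eq:change}
\P_0(E)\ge\tfrac13\quad\Longrightarrow\quad
\P_\pm(E)\ge\tfrac1{12}e^{-J-2\sqrt V}=\exp\big(-(2+o(1))\,\eps^2/\omega'\big).
\end{equation}

\emph{Proof of \eqref{eq:lowscore}.} With $\P_0$-probability tending to one, the ensemble prediction exceeds $\frac12$. Then $\hc$ is given by \eqref{eq:cpq} with the empirical frequencies in place of $p$ and $q$. That expression is symmetric about $\beta-\eps$ under $\P_0$, and its largest atom tends to zero because $M\to\infty$. Hence $\P_0(\hc<\beta-\eps)\to\frac12$, and \eqref{eq:change} applies with $\P_+$.

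\emph{Proof of \eqref{eq:lowrule}.} In Case~1, everything a rule observes is a function of the $M$ coins and its own randomness. Under $\P_0$ it either diverts or accepts with probability at least $\frac12$. Diverting is an error under $\P_+$ and accepting is an error under $\P_-$, so \eqref{eq:change} gives the claim.

In Case~2 we hide the set $U$. Partition the sphere into $n$ cells of equal measure, and put each cell in $U$ independently with probability $q$. However the rule chooses its points, each newly visited cell reveals a fresh coin of bias $q$, and at most $S$ cells are visited. The output can therefore be simulated from the $M+S$ coins and the rule's own randomness, by a map that does not depend on $(p,q)$. As in Case~1, either $\P_+(\text{divert})$ or $\P_-(\text{accept})$ is at least $\frac1{12}e^{-J-2\sqrt V}$, and this bound does not depend on $n$.

The measure of $U$ is within $\eps^2/L$ of $q$, except with probability at most $L^2/(4n\eps^4)$. When it is, \eqref{eq:cpq} gives $c\ge\beta$ under $\P_+$ and $c\le\beta-2\eps$ under $\P_-$. Averaging over $U$, the worst-case error probability of the rule is at least
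\[
\tfrac1{12}e^{-J-2\sqrt V}-\frac{L^2}{4n\eps^4}.
\]
Letting $n\to\infty$ with $M$, $S$ and $\eps$ fixed completes the proof.
\end{proof}

\end{document}
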